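# Personalized Federated Learning: The Price of Similarity After Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Local parameters in personalized Federated Learning (FL) are meant to absorb the differences between clients. We ask what an optimizer gains when they do, that is, when the client losses become $\delta$-similar and $\ell$-smooth once the local parameters are minimized out. For $L$-smooth, $\mu$-strongly convex losses without local parameters, similarity is free: $\sqrt{\delta/\mu}$ communication rounds and $\sqrt{L/\mu}$ gradient steps are attainable together. We show that this fails under personalization, and we determine the whole trade-off. Up to logarithms, $R$ rounds require
$$T\asymp \frac{\delta}{\mu R}\sqrt{\frac L\mu}$$
gradient steps for $\sqrt{\delta/\mu}\lesssim R\ll\min\{\delta/\mu,\sqrt{\ell/\mu}\}$, while $T\asymp\sqrt{L/\mu}$ beyond this range. The lower bound holds for all randomized algorithms with unrestricted messages, already on quadratics. A deterministic method for general losses matches it at high accuracy, within one factor of $\log(L/\mu)$ in each resource.

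## 1 Introduction

Clients in FL hold different data, and a common response is to give each of them parameters of its own. Hanzely, Zhao and Kolar (2023) showed that many such models are instances of
$$\min_{w,\beta}\Big\{F(w,\beta):=\frac1M\sum_{m=1}^M f_m(w,\beta_m)\Big\},\tag{1}$$
where $w\in\mathbb R^{d_0}$ is shared and $\beta_m\in\mathbb R^{d_m}$ belongs to client $m$. Their method ACD-PFL takes about $\sqrt{L^w/\mu}$ rounds, where $L^w$ is the smoothness of $f_m$ in $w$. They observed that in their examples this number never grows with the amount of personalization. Gasnikov et al. (2022) obtained the same rate deterministically.

The constant $L^w$ is measured with $\beta_m$ frozen. A client, however, can refit $\beta_m$ without communicating. What it has to convey to the others is therefore its *fine-tuned loss*
$$\varphi_m(w):=\min_{\beta_m}f_m(w,\beta_m),\qquad \varphi:=\frac1M\sum_{m=1}^M\varphi_m .$$
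If personalization does its job, the functions $\varphi_m$ resemble each other even when the functions $f_m$ do not.

In traditional FL, similar losses reduce the number of rounds at no cost in local computation (Kovalev et al., 2022; Jiang et al., 2024). This suggests the following question.

> *Is similarity that appears only after fine-tuning also free? If not, what does it cost?*

To our knowledge, this question has not been studied. We show that such similarity is not free, and we compute its price.

### 1.1 Contributions

Let $\ell$ and $\delta$ be the smoothness and the second-order dissimilarity of the fine-tuned losses (Section 1.2). Put
$$\kappa=L/\mu,\qquad\kappa_\ell=\ell/\mu,\qquad\kappa_\delta=\delta/\mu,\qquad r_*=\min\{\kappa_\delta,\sqrt{\kappa_\ell}\}.$$

**A product lower bound.** An algorithm that uses $R\le 2^{-7}r_*\ln\epsilon^{-1}$ rounds and $T$ gradient steps must satisfy $RT=\Omega(\kappa_\delta\sqrt\kappa\,\ln^2\epsilon^{-1})$ (Theorem 1). We make no span assumption. The bound holds even if only the gradients in $\beta$ are charged.

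**A method for the whole trade-off.** We introduce Fine-Tune and Slide (FTS-PFL). At high accuracy, if any algorithm solves (1) with budgets $(R,T)$, then a tuning of FTS-PFL does so with budgets $\mathcal O(R\log\kappa)$ and $\mathcal O(T\log\kappa)$ (Theorem 2 and Corollary 1).

**Smoothness is free, similarity is not.** Up to logarithms, the fewest rounds compatible with optimal computation is $r_*$. One can thus replace $L^w$ by $\ell$ at no cost. Similarity, in contrast, yields only the unaccelerated count $\kappa_\delta$. Lowering this to $\sqrt{\kappa_\delta}$ multiplies the local work by $\sqrt{\kappa_\delta}$.

| Method | Rounds | Gradient steps |
|---|---|---|
| No local parameters (Kovalev et al., 2022; Jiang et al., 2024) | $\sqrt{\kappa_\delta}$ | $\sqrt\kappa$ |
| Hanzely et al. (2023); Gasnikov et al. (2022) | $\sqrt{L^w/\mu}$ | $\sqrt\kappa$ |
| A similarity method on $\varphi_m$, with a full local solve per round | $\sqrt{\kappa_\delta}$ | $\sqrt{\kappa_\delta\kappa}$ |
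| **FTS-PFL (A)**, any $r\in[\sqrt{\kappa_\delta},r_*]$ | $r$ | $\kappa_\delta\sqrt\kappa/r$ |
| **FTS-PFL (B)** | $\sqrt{\kappa_\ell}$ | $\sqrt\kappa$ |
| **Lower bound**, for $r\ll r_*$ | $r$ | $\kappa_\delta\sqrt\kappa/r$ |

Table 1: Complexities up to constants and logarithms. The first row applies only when $d_1=\dots=d_M=0$.

### 1.2 Assumptions and Notations

**Norms.** For a stacked vector $u=(u_1,\dots,u_M)$ we write $\|u\|^2=\frac1M\sum_m\|u_m\|^2$, and $\bar u$ for the mean of its blocks. For $x=(w,\beta)$ we set $\|x\|^2=\|w\|^2+\|\beta\|^2$. Up to an overall factor, this is the $M^{-1/2}$ rescaling of Hanzely et al. (2023). Let $x^*=(w^*,\beta^*)$ solve (1). We call $\hat x$ an *$\epsilon$-solution* if $\mathbb E\|\hat x-x^*\|^2\le\epsilon\|x^0-x^*\|^2$.

**Assumption 1.** *Each $f_m$ is jointly $\mu$-strongly convex and $L$-smooth.*

**Assumption 2.** *Each $\varphi_m$ is $\ell$-smooth, and for all $w,v$,*
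$$V(w,v):=\frac1M\sum_{m=1}^M\big\|\nabla(\varphi_m-\varphi)(w)-\nabla(\varphi_m-\varphi)(v)\big\|^2\le\delta^2\|w-v\|^2 .$$

Under Assumption 1, each $\varphi_m$ is $\mu$-strongly convex and $L^w$-smooth. Assumption 2 then always holds with $\delta=\ell=L^w$, so it only names two constants that may be much smaller. Throughout, we take $4\mu\le\delta\le\ell\le L$.

The constant $\ell$ is the cocoercivity constant of Mishchenko et al. (2023). The bound on $V$ is the standard averaged similarity condition (see Jiang et al., 2024), imposed on $\varphi_m$ instead of $f_m$.

**Strong convexity.** Hanzely et al. (2023) require strong convexity only of $F$. Our lower bound applies to their class as well, while our upper bound uses it for each $f_m$. The stronger condition holds for their multi-task, mixture, adaptive and weight sharing objectives.

Section 2 evaluates the new constants in examples. Section 3 gives the lower bound, Section 4 the method, and Section 5 some open directions. The lemmas are proved in the Appendix.

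## 2 Fine-Tuned Losses of Personalized FL Objectives

### 2.1 Traditional FL

Without local parameters, $\varphi_m=f_m$. Kovalev et al. (2022) attain $\mathcal O(\sqrt{\kappa_\delta}\log\epsilon^{-1})$ rounds together with $\mathcal O(\sqrt\kappa\log\epsilon^{-1})$ gradient steps. Jiang et al. (2024) do so under the averaged condition used here. The round count matches the lower bound of Arjevani and Shamir (2015).

### 2.2 Explicit Weight Sharing

Consider ridge regression with shared features $A_m$ and local features $D_m$:
$$f_m(w,\beta_m)=\tfrac12\|A_mw+D_m\beta_m-y_m\|^2+\tfrac\mu2\big(\|w\|^2+\|\beta_m\|^2\big).$$
Write $A_m=Z_m+D_mC_m$ with $D_m^\top Z_m=0$. Then
$$\nabla^2\varphi_m=\mu I+A_m^\top(I+D_mD_m^\top/\mu)^{-1}A_m,$$
which is within $\mu\|C_m\|^2$ of $\mu I+Z_m^\top Z_m$. Up to this error, $\delta$ compares the covariances of the shared features after the local ones have been regressed out. These may agree while the matrices $A_m^\top A_m$ differ by order $L$.

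### 2.3 The Mixture Objective

Let $f_m(w,\beta_m)=f'_m(\beta_m)+\frac{\lambda'}2\|w-\beta_m\|^2$, where $f'_m$ is $L'$-smooth and $\mu'$-strongly convex, and $\lambda'\ge\mu'$. Assumption 1 holds with $\mu=\mu'/3$ and $L=L'+2\lambda'$. The fine-tuned loss is a Moreau envelope, so it is $\min\{\lambda',L'\}$-smooth, whereas $L^w=\lambda'$.

The regime $\lambda'>L'$ is the one case in which Hanzely et al. (2023) report that their general solvers lose to a tailored one (Hanzely et al., 2020). Tuning (B) of FTS-PFL recovers the tailored round count $\tilde{\mathcal O}(\sqrt{\min\{\lambda',L'\}/\mu'})$ without using the form of the penalty. Its gradient count is that of ACD-PFL up to logarithms, and still exceeds the tailored one when $\lambda'\gg L'$.

## 3 Lower Complexity Bounds

**Oracle.** The $R$ rounds divide a run into $R+1$ stages. Within a stage, each client adaptively queries $\nabla_wf_m$ or $\nabla_\beta f_m$ at points of its choice. In a round, the clients and the server exchange arbitrary messages. Queries, messages and outputs are arbitrary measurable functions of the available information and a shared random seed.

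Clients work in parallel. The cost of a stage is the largest number of queries made by one client, and the number of *gradient steps* is the sum of these costs. An *$(R,T)$-algorithm* uses at most $R$ rounds and $T$ gradient steps on every run, in every dimension.

**Theorem 1.** *Let $M$ be even and $H:=\ln\epsilon^{-1}\ge56$. Suppose that an $(R,T)$-algorithm finds an $\epsilon$-solution of every quadratic problem satisfying Assumptions 1 and 2. Then:*

*(a) $R\ge2^{-6}\sqrt{\kappa_\delta}\,H$;*

*(b) $T\ge2^{-6}\sqrt\kappa\,H$;*

*(c) if $R\le2^{-7}r_*H$, then $RT\ge2^{-13}\kappa_\delta\sqrt\kappa\,H^2$.*

*The same holds if $T$ counts only $\nabla_\beta$-queries and the $\nabla_w$-queries have any finite, dimension-free budget.*

Parts (a) and (b) are the familiar separate bounds (Arjevani and Shamir, 2015; Nemirovski and Yudin, 1983), which our argument also gives in this model. Part (c) is the new statement. It requires coupling between $w$ and $\beta_m$, so it cannot come from the separable instances used by Hanzely et al. (2023).

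### 3.1 Proof of Theorem 1

We normalize $\mu=1$ and $x^0=0$. Half of the clients have type $\sigma=+$ and half have type $\sigma=-$. Each type penalizes one direction of a plane, and its local parameter can absorb part of this penalty. The fine-tuned losses are similar if the two directions nearly agree, and also if most of the penalty is absorbed. We use a family of problems that passes from the first case to the second.

Fix $\Lambda>0$, $B\ge0$, an integer $k\ge0$ and an angle $\alpha_0$. For $\theta\in\mathbb R$ set
$$\alpha=k\theta+\alpha_0,\qquad\tau=\sqrt B\sin\theta,\qquad d_\sigma=(\sin\alpha,\ \sigma\cos\alpha),\qquad s=\frac{\Lambda}{1+\tau^2}.$$
For $w\in\mathbb R^2$ and $\beta\in\mathbb R$, define
$$f^\theta_\sigma(w,\beta)=\tfrac12\|w\|^2+\tfrac12\beta^2+\tfrac12\big(\sqrt\Lambda\langle d_\sigma,w\rangle+\tau\beta\big)^2-\langle e_1,w\rangle .\tag{2}$$

**Lemma 1.** *Problem (2) satisfies Assumptions 1 and 2 for every $\theta$, provided that*
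$$1+\Lambda+B\le\kappa,\qquad1+\Lambda\le\kappa_\ell,\qquad\sup_\theta s\,|\sin\alpha\cos\alpha|\le\kappa_\delta .\tag{3}$$
*Its solution satisfies $\|x^*\|\le1$ and $w^*=g(\theta)e_1$, where $g=1/(1+s\sin^2\alpha)$.*

Let $\mathcal T_n$ denote the real trigonometric polynomials of degree at most $n$, and let $\operatorname{dist}$ be the uniform distance. The next lemma shows that a round buys degree of order $k$ in $\theta$, while a gradient step buys only constant degree.

**Lemma 2.** *Assume (3). For an algorithm as in Theorem 1,*
$$\operatorname{dist}(g,\mathcal T_n)^2\le2\epsilon,\qquad n=4k(R+1)+4T+1 .$$
*If $B=0$, the term $4T$ can be dropped.*

Lower bounds by polynomial approximation are classical (Nemirovski and Yudin, 1983); Arjevani and Shamir (2016) apply them to parametrized families. To avoid a span assumption, we adapt the rotation argument of Chewi et al. (2023) to several non-commuting oracles. Novoselov et al. (2026) use a single-matrix argument of this kind in FL.

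**Lemma 3.** *For $B\ge0$, $\Lambda>0$ and an integer $k\ge1$, let*
$$h_{B,\Lambda,k}(\theta)=\frac{1+B\sin^2\theta}{1+B\sin^2\theta+\Lambda\sin^2k\theta}.$$
*Then*
$$\operatorname{dist}(h_{B,\Lambda,k},\mathcal T_n)\ge\frac{\Lambda k^2}{4(B+\Lambda k^2)}\exp\Big(-\frac{n+2k}{k\sqrt\Lambda}\Big).$$

The three lemmas are proved in Appendices A.1–A.3. For each part of the theorem, we choose parameters satisfying (3) for which Lemma 3 gives
$$\operatorname{dist}(g,\mathcal T_n)\ge\tfrac18\exp\big(-(4Y+7)/\sqrt b\big)\tag{4}$$
with some $b\ge1$ and some cost $Y$. Lemma 2 then yields $2(4Y+7)/\sqrt b\ge H-\ln128\ge H/2$. Since $7\le\sqrt bH/8$, it follows that
$$Y\ge\sqrt b\,H/32 .\tag{5}$$

**Part (a).** Take $B=0$, $k=1$, $\alpha_0=0$ and $\Lambda=\kappa_\delta/4$. Then (3) holds and $g=h_{0,\Lambda,1}$. Hence (4) holds with $Y=R$ and $b=\kappa_\delta/4$, and (5) is the claim.

**Part (b).** Take $B=\kappa/2$, $k=0$, $\alpha_0=\pi/2$ and $\Lambda=1$. Then (3) holds and $g=1-\frac12h_{0,\kappa/4,1}$. Hence (4) holds with $Y=T$ and $b=\kappa/4$.

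**Part (c).** Take
$$\Lambda=(64R/H)^2,\qquad B=\kappa/2,\qquad k=\big\lfloor2\kappa_\delta\sqrt B/\Lambda\big\rfloor,\qquad\alpha_0=0 .$$
Part (a) gives $\Lambda\ge1$. The hypothesis on $R$ gives $\Lambda\le\kappa_\ell/4$ and $\Lambda\le\kappa_\delta^2/4$. The first two conditions in (3) follow. For the third, $|\sin k\theta|\le k|\sin\theta|$ implies
$$s\,|\sin\alpha\cos\alpha|\le\frac{\Lambda k|\sin\theta|}{1+B\sin^2\theta}\le\frac{\Lambda k}{2\sqrt B}\le\kappa_\delta .$$

Since $\sqrt\Lambda\le\kappa_\delta/2$ and $\sqrt\Lambda\le\sqrt B$, the quantity inside the floor is at least $4$. Therefore $k\ge\kappa_\delta\sqrt B/\Lambda$ and $\Lambda k^2\ge\kappa_\delta^2B/\Lambda\ge B$. As $g=h_{B,\Lambda,k}$, inequality (4) holds with $Y=R+T/k$ and $b=\Lambda$.

Now (5) reads $R+T/k\ge2R$. Consequently,
$$RT\ge kR^2\ge\frac{\kappa_\delta\sqrt B\,R^2}{\Lambda}=2^{-12}\kappa_\delta\sqrt{\kappa/2}\,H^2\ge2^{-13}\kappa_\delta\sqrt\kappa\,H^2.\qquad\blacksquare$$

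## 4 A Nearly Minimax Optimal Method

Refitting $\beta_m$ costs about $\sqrt\kappa$ gradient steps, so an efficient method cannot do it in every round. FTS-PFL does it once per outer iteration and builds a model of $\varphi$ that stays useful for many rounds. It has three ingredients.

**A corrected penalty problem.** At an anchor point $v$, each client fine-tunes and computes $g_m\approx\nabla\varphi_m(v)$. The clients then work on copies $(u_m,\gamma_m)$ of their parameters and jointly minimize
$$G(u,\gamma)=\frac1M\sum_{m=1}^M\Big[f_m(u_m,\gamma_m)-\langle g_m-\bar g,u_m\rangle+\frac\lambda2\|u_m-v\|^2+\frac\rho2\|u_m-\bar u\|^2\Big].\tag{6}$$
The linear term is the DANE correction (Shamir et al., 2014) for the fine-tuned losses. The last term is the mixture penalty of Hanzely and Richtárik (2020). The key point is that similarity only requires $\lambda\rho\ge\delta^2$. A larger $\rho$ costs more rounds, but it permits a smaller $\lambda$ and hence fewer outer iterations.

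**Sliding.** Only the last term of (6) needs communication. Gradient sliding (Lan, 2016; Kovalev et al., 2022) evaluates its gradient far less often than the local gradients.

**Momentum.** The anchors follow Nesterov's scheme, as in Catalyst (Lin et al., 2015) and in accelerated methods based on a model of the objective (Stonyakin et al., 2021).

---

**Algorithm 1: FTS-PFL**

**Input:** $\lambda\ge0$, $\rho>0$, $w^0=z^0$, $\beta^0$. Set $a=\sqrt{\mu/(\lambda+\mu)}$ and $\eta=2^{-12}\kappa^{-5}$.

**For** $t=0,1,2,\dots$

1. Set $v=(w^t+az^t)/(1+a)$.
2. Each client runs accelerated gradient descent on $f_m(v,\cdot)$ from $\beta_m^t$ and obtains $\beta_m^{t+1}$.
3. Each client sends $g_m=\nabla_wf_m(v,\beta_m^{t+1})$ and receives $\bar g$.
4. Run sliding on (6) from $(u_m,\gamma_m)=(v,\beta_m^{t+1})$. Let $w^{t+1}$ be the mean $\bar u$ of its output.
5. Set $z^{t+1}=w^t+(w^{t+1}-w^t)/a$.

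Steps 2 and 4 run for a fixed number of iterations, enough to multiply the distance to the respective minimizer by at most $\eta$.

---

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\epsilon\in(0,1)$, and put $\Gamma=\log\kappa\cdot\log(\kappa/\epsilon)$. FTS-PFL finds an $\epsilon$-solution within the following budgets.*

*(A) For any $r\in[\sqrt{\kappa_\delta},r_*]$, with $\lambda=\mu\kappa_\delta^2/r^2$ and $\rho=\mu r^2$:*
$$R=\mathcal O(r\,\Gamma),\qquad T=\mathcal O\Big(\frac{\kappa_\delta\sqrt\kappa}{r}\,\Gamma\Big).$$

*(B) With $\lambda=0$ and $\rho=6\ell$:*
$$R=\mathcal O(\sqrt{\kappa_\ell}\,\Gamma),\qquad T=\mathcal O(\sqrt\kappa\,\Gamma).$$

Together, the two theorems describe all achievable budgets.

**Corollary 1.** *Let $M$ be even and $\epsilon\le\min\{e^{-56},1/\kappa\}$. If some $(R,T)$-algorithm finds an $\epsilon$-solution of every problem satisfying Assumptions 1 and 2, then a tuning of FTS-PFL does so with $\mathcal O(R\log\kappa)$ rounds and $\mathcal O(T\log\kappa)$ gradient steps.*

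*Proof.* Here $\Gamma=\mathcal O(H\log\kappa)$. If $R\le2^{-7}r_*H$, use (A) with $r=64R/H$. This choice is admissible by Theorem 1(a), and Theorem 1(c) gives the claim. Otherwise, use (A) with $r=\kappa_\delta$ when $r_*=\kappa_\delta$, and (B) when $r_*=\sqrt{\kappa_\ell}$. Then apply Theorem 1(b). $\blacksquare$

For example, take $\ell=L$ and $\kappa_\delta=\kappa^{1/4}$. The second and third rows of Table 1 give $(R,T)\approx(\kappa^{1/2},\kappa^{1/2})$ and $(\kappa^{1/8},\kappa^{5/8})$. FTS-PFL attains $(\kappa^{1/4},\kappa^{1/2})$. The pair $(\kappa^{1/8},\kappa^{1/2})$, which is available without local parameters, is impossible.

When $\sqrt{\kappa_\ell}\ll\kappa_\delta$, the trade-off also has a jump. As $R$ crosses a logarithmic window around $\sqrt{\kappa_\ell}\,H$, the necessary work falls by a factor of about $\kappa_\delta/\sqrt{\kappa_\ell}$.

### 4.1 Proof of Theorem 2

We first analyze an exact iteration and then treat the actual one as a perturbation. Under both tunings, $\lambda\le\delta$, $\rho\le6L$ and $a^{-2}\le2\kappa$. Define
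$$\Phi_v(w)=\min_{y:\ \bar y=0}\ \frac1M\sum_{m=1}^M\Big[\varphi_m(w+y_m)-\langle\nabla\varphi_m(v),y_m\rangle+\frac{\lambda+\rho}2\|y_m\|^2\Big]$$
and
$$S(v)=\arg\min_w\Big\{\Phi_v(w)+\frac\lambda2\|w-v\|^2\Big\}.$$
Let $G^\circ$ be (6) with $g_m=\nabla\varphi_m(v)$. Minimize it over $\gamma$ and substitute $u_m=w+y_m$ with $\bar y=0$. This shows that the minimizer of $G^\circ$ has $\bar u=S(v)$.

**Lemma 4.** *The function $\Phi_v$ is $\mu$-strongly convex, and*
$$0\le\varphi(w)-\Phi_v(w)\le\frac{V(w,v)}{2(\lambda+\rho)}.$$

Let $\Delta(w)=\varphi(w)-\varphi(w^*)$ and $\Psi(w,z)=\Delta(w)+\frac\mu2\|z-w^*\|^2$.

**Lemma 5.** *In iteration $t$, put $S=S(v)$ and $z^+=w^t+(S-w^t)/a$. Under either tuning, $\Psi(S,z^+)\le(1-a/2)\Psi(w^t,z^t)$.*

**Lemma 6.** *In iteration $t$, put $D=\|v-w^*\|+\|\beta^t-\beta^*\|$. Then*
$$\|\beta^{t+1}-\beta^*\|\le\kappa\|v-w^*\|+\eta\kappa D,\qquad\|w^{t+1}-S(v)\|\le4\eta\kappa^2D .$$

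**Lemma 7.** *One iteration takes $\mathcal O((1+a\sqrt{\rho/\mu})\log\kappa)$ rounds and $\mathcal O(\sqrt\kappa\log\kappa)$ gradient steps.*

These lemmas are proved in Appendices A.4–A.7. Set
$$\psi_t=\sqrt{2\Psi(w^t,z^t)/\mu},\qquad b_t=\|\beta^t-\beta^*\|.$$
The number $\psi_t$ bounds both $\|w^t-w^*\|$ and $\|z^t-w^*\|$, and hence also $\|v-w^*\|$.

Since $\|\nabla\varphi\|^2\le2L\Delta$, the function $\sqrt{2\Delta/\mu}$ is $\sqrt\kappa$-Lipschitz. Moreover, $z^{t+1}-z^+=(w^{t+1}-S)/a$. The triangle inequality thus gives
$$\psi_{t+1}\le\sqrt{2\Psi(S,z^+)/\mu}+\sqrt{\kappa+a^{-2}}\,\|w^{t+1}-S\|.$$
By Lemmas 5 and 6,
$$\psi_{t+1}\le(1-a/4)\psi_t+7\eta\kappa^3(\psi_t+b_t),\qquad b_{t+1}\le\kappa\psi_t+\eta\kappa(\psi_t+b_t).$$

Let $c=a/(16\kappa)$ and $P_t=\psi_t+cb_t$. We have $\psi_t+b_t\le P_t/c$ and $8\eta\kappa^3/c=1/(32\kappa a)\le a/16$. Therefore
$$P_{t+1}\le(1-3a/16)\psi_t+8\eta\kappa^3(\psi_t+b_t)\le(1-a/8)P_t .$$
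Also $P_0\le2\sqrt\kappa\,\|x^0-x^*\|$. For $x^t=(w^t,\beta^t)$ we obtain
$$\|x^t-x^*\|\le P_t/c\le46\kappa^2(1-a/8)^t\|x^0-x^*\| .$$

Hence $\mathcal O(a^{-1}\log(\kappa/\epsilon))$ iterations suffice, and Lemma 7 gives
$$R=\mathcal O\big((a^{-1}+\sqrt{\rho/\mu})\,\Gamma\big),\qquad T=\mathcal O\big(a^{-1}\sqrt\kappa\,\Gamma\big).$$
Under (A), $a^{-1}\le\sqrt2\,\kappa_\delta/r\le\sqrt2\,r$ and $\sqrt{\rho/\mu}=r$. Under (B), $a=1$ and $\rho/\mu=6\kappa_\ell$. $\blacksquare$

## 5 Conclusions and Directions for Future Research

The fine-tuned losses determine how few rounds can solve (1). Their smoothness can be exploited with nearly optimal computation, while exploiting their similarity in full requires polynomially more local work. Several questions remain.

**Logarithmic factors.** Corollary 1 leaves a factor of $\log\kappa$ in each resource. It comes from solving the subproblems to accuracy polynomial in $1/\kappa$, and we do not know whether it can be removed.

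**Strong convexity on average.** If only $F$ is strongly convex, problem (6) can be worse conditioned than (1). Theorem 1 still applies, but we do not know whether it is tight for that class.

**Unequal blocks and finite sums.** We use one smoothness constant for $f_m$, and exact gradients. The trade-off for $L^\beta\ll L^w$ and its finite-sum version are open.

## A Technical Proofs

### A.1 Proof of Lemma 1

The Hessian of (2) is the identity plus a positive semidefinite matrix of norm $\Lambda+\tau^2\le\Lambda+B$. This gives Assumption 1.

Since $\min_\beta\{\beta^2+(y+\tau\beta)^2\}=y^2/(1+\tau^2)$, the fine-tuned loss has Hessian $I+s\,d_\sigma d_\sigma^\top$, of norm at most $1+\Lambda$. The average over $\sigma$ is $I+s\operatorname{diag}(\sin^2\alpha,\cos^2\alpha)$. Each Hessian differs from this average by a matrix of norm $s|\sin\alpha\cos\alpha|$. This gives Assumption 2 and $w^*=ge_1$.

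Finally, $\beta^*_\sigma=-\tau\sqrt\Lambda\,g\sin\alpha/(1+\tau^2)$. Hence $(\beta_\sigma^*)^2\le g^2s\sin^2\alpha=g-g^2$, and $\|x^*\|^2\le g\le1$. $\blacksquare$

### A.2 Proof of Lemma 2

**A finite direct sum.** By duality for best uniform approximation (Rivlin and Shapiro, 1961), there are points $\theta_1,\dots,\theta_J$ and nonzero numbers $c_j$ such that
$$\sum_j|c_j|=1,\qquad\sum_jc_j(g-p)(\theta_j)=\operatorname{dist}(g,\mathcal T_n)\quad\text{for all }p\in\mathcal T_n .$$
Let $\pi$ put mass $|c_j|$ on $\theta_j$. By the Cauchy–Schwarz inequality,
$$\|g-p\|_{L^2(\pi)}\ge\operatorname{dist}(g,\mathcal T_n)\quad\text{for all }p\in\mathcal T_n.\tag{7}$$

Let $\mathcal X_0=L^2(\pi;\mathbb R^2)$ and $\mathcal X_\pm=L^2(\pi;\mathbb R)$. On $\mathcal X_0\times\mathcal X_\sigma$, consider the loss $\int f_\sigma^\theta(w(\theta),\beta(\theta))\,d\pi(\theta)$. Its gradients are given pointwise in $\theta$ by
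$$\nabla_w=w+\sqrt\Lambda\,\zeta d_\sigma-e_1,\qquad\nabla_\beta=\beta+\tau\zeta,\qquad\text{where }\zeta=\sqrt\Lambda\langle d_\sigma,w\rangle+\tau\beta.\tag{8}$$

**Copies and rotations.** Let the integer $Q$ exceed the total query budget of all clients, and set $N=8JQ$. Take the direct sum of $N$ copies of this loss on the spaces $\mathcal E_i=\mathcal X_i\otimes\mathbb R^N$, $i\in\{0,+,-\}$. Keep the linear term only in the first copy, and call the result $\tilde f_\sigma$. If $\xi$ is the first basis vector of $\mathbb R^N$, the shared part of the solution is $(ge_1)\otimes\xi$.

Draw independent Haar orthogonal maps $U_i$ of $\mathcal E_i$. Give each client of type $\sigma$ the loss $\tilde f_\sigma(U_0^\top w,U_\sigma^\top\beta_m)$. Direct sums and rotations preserve Assumptions 1 and 2, and still $\|x^*\|\le1$. Averaging the guarantee of the algorithm over the rotations gives $\mathbb E\|\hat w-w^*\|^2\le\epsilon$. We now bound this error from below for each fixed seed.

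**Exposing the rotations.** We maintain subspaces $K_i\subset\mathcal E_i$, initially zero, on which $U_i$ has been revealed. There are two operations, each applied to a vector determined by the past.

- A *backward exposure* of $y$ reveals $U_i^\top y$ and adds it to $K_i$.
- A *forward exposure* of $y$ reveals $U_iy$ and adds $y$ to $K_i$.

A query is answered by backward exposures of its two arguments, followed by a forward exposure of the gradient of $\tilde f_\sigma$. At the end of the run we expose $\hat w$ backward.

By invariance of Haar measure and induction, the following holds given the past. The restrictions of the $U_i$ to $K_i^\perp$ are independent uniform isometries onto $(U_iK_i)^\perp$. So whenever a backward exposure enlarges $K_i$, the new direction is uniform in $K_i^\perp$. We may generate it by projecting a fresh standard Gaussian $Z\in\mathcal E_i$ onto $K_i^\perp$ and normalizing. Then $K_i$ becomes $K_i+\operatorname{span}(Z)$.

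Draw $Q$ such Gaussians for each $i$ in advance. View each as a $\dim\mathcal X_i\times N$ matrix, and let $W\subset\mathbb R^N$ be the span of all their rows. Every Gaussian then lies in $\mathcal X_i\otimes W$. The law of $W$ is rotation invariant, and $\dim W\le4JQ=N/2$. Hence
$$\mathbb E\|\Pi_{W^\perp}\xi\|^2\ge\tfrac12.\tag{9}$$

Say that a subspace $\mathcal P\subset\mathcal X_i$ *covers* $K_i$ if
$$K_i\subset\mathcal P\otimes\xi+\mathcal X_i\otimes W .$$
Backward exposures preserve covering. The Hessian of $\tilde f_\sigma$ acts only on the first tensor factor, so it maps components along $W$ to components along $W$. It therefore suffices to follow the action of (8) on the covering subspaces.

**Ordering the queries.** Clients do not interact within a stage, so their queries can be interleaved freely. We split each stage into two *phases*, one for each type. In a phase, we advance every client of that type until it reaches its next $\nabla_\beta$-query or finishes the stage. We answer the pending $\nabla_\beta$-queries as one *batch*, with all backward exposures before any forward exposure, and then repeat. The run has at most $2(R+1)$ phases and $2T$ batches.

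**Counting degrees.** Suppose that at the start of a phase of type $\sigma$, the space $\mathcal T_{\nu+1}\times\mathcal T_{\nu+1}$ covers $K_0$ and $\mathcal T_\nu$ covers $K_\pm$. Initially this holds with $\nu=0$. We claim that after $j$ batches of the phase, $K_0$ and $K_\sigma$ are covered by
$$\mathcal P_0^j=(\mathcal T_{\nu+1}\times\mathcal T_{\nu+1})+d_\sigma\mathcal T_{\nu+k+2j+1},\qquad\mathcal P_\sigma^j=\mathcal T_{\nu+k+2j}.$$

Indeed, let $(w,\beta)\in\mathcal P_0^j\times\mathcal P_\sigma^j$. The entries of $d_\sigma$ lie in $\mathcal T_k$, we have $\tau\in\mathcal T_1$, and $\langle d_\sigma,d_\sigma\rangle=1$. Thus $\zeta\in\mathcal T_{\nu+k+2j+1}$. By (8), $\nabla_w\in\mathcal P_0^j$ and $\nabla_\beta\in\mathcal P_\sigma^{j+1}$. So $\nabla_w$-queries leave $j$ unchanged, and a batch raises it by one. This proves the claim.

A phase with $j$ batches therefore raises $\nu$ by at most $2k+2j$. If $B=0$, then $\nabla_\beta=\beta$, and the increase is at most $2k$. In both cases, $\mathcal T_n\times\mathcal T_n$ covers $K_0$ at the end of the run.

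**The error.** We can now write $U_0^\top\hat w=(p_1,p_2)\otimes\xi+y$ with $p_1,p_2\in\mathcal T_n$ and $y\in\mathcal X_0\otimes W$. Applying the projection $I\otimes\Pi_{W^\perp}$ removes $y$ and gives
$$\|\hat w-w^*\|\ge\|p_1-g\|_{L^2(\pi)}\,\|\Pi_{W^\perp}\xi\|.$$
By (7) and (9), $\mathbb E\|\hat w-w^*\|^2\ge\frac12\operatorname{dist}(g,\mathcal T_n)^2$. The $\nabla_w$-queries entered only through $Q$, which also justifies the last sentence of Theorem 1. $\blacksquare$

### A.3 Proof of Lemma 3

Write $h=h_{B,\Lambda,k}$, let $q$ be its denominator, and put $A=\sqrt{B+\Lambda k^2}$. Fix $p\in\mathcal T_n$ and let $E=\|h-p\|_\infty$. The function
$$\omega(\theta)=1+B\sin^2\theta-p(\theta)q(\theta)$$
belongs to $\mathcal T_{n+2k}$. For real $\theta$,
$$|\omega(\theta)|\le Eq(\theta)\le E(1+A^2\theta^2)=E|1-iA\theta|^2 .$$

Consider $e^{i(n+2k)z}\omega(z)/(1-iAz)^2$. Its numerator is a polynomial in $e^{iz}$, so it is bounded in the closed upper half-plane. Its denominator has no zero there. The quotient is thus analytic in that half-plane, tends to zero at infinity, and is at most $E$ in modulus on the real line. By the maximum principle,
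$$|\omega(iy)|\le E(1+Ay)^2e^{(n+2k)y}\qquad\text{for all }y>0.\tag{10}$$

Choose $y>0$ with $B\sinh^2y+\Lambda\sinh^2ky=1$, so that $q(iy)=0$. Since $\sinh x\ge x$, we have $y\le1/A\le1/(k\sqrt\Lambda)$. Since $\sinh ky\ge k\sinh y$, we have
$$\omega(iy)=1-B\sinh^2y=\Lambda\sinh^2ky\ge\Lambda k^2/A^2 .$$
Substituting these bounds into (10) proves the lemma. $\blacksquare$

### A.4 Proof of Lemma 4

For $\bar y=0$ we have $\frac1M\sum_m\|w+y_m\|^2=\|w\|^2+\|y\|^2$. The function minimized in the definition of $\Phi_v$ therefore stays jointly convex in $(w,y)$ after subtracting $\frac\mu2\|w\|^2$. Partial minimization shows that $\Phi_v$ is $\mu$-strongly convex.

Taking $y=0$ gives $\Phi_v\le\varphi$. For the other bound, put $\chi_m=\nabla(\varphi_m-\varphi)(w)-\nabla(\varphi_m-\varphi)(v)$. Convexity of $\varphi_m$ and the constraint $\bar y=0$ give
$$\Phi_v(w)\ge\varphi(w)+\min_{y}\frac1M\sum_m\Big[\langle\chi_m,y_m\rangle+\frac{\lambda+\rho}2\|y_m\|^2\Big]=\varphi(w)-\frac{V(w,v)}{2(\lambda+\rho)}.\qquad\blacksquare$$

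### A.5 Proof of Lemma 5

Write $(w,z)=(w^t,z^t)$, and translate so that $w^*=0$.

**Tuning (A).** Here $\lambda\rho=\delta^2$, so Lemma 4 gives $\varphi(S)\le\Phi_v(S)+\frac\lambda2\|S-v\|^2$. The point $S$ minimizes a $(\lambda+\mu)$-strongly convex function, and $\Phi_v\le\varphi$. Hence, for every $y\in\mathbb R^{d_0}$,
$$\Delta(S)+\frac{\lambda+\mu}2\|S-y\|^2\le\Delta(y)+\frac\lambda2\|v-y\|^2.\tag{11}$$

Take $y=(1-a)w$. Then $S-y=az^+$ and $(\lambda+\mu)a^2=\mu$, so the left side of (11) equals $\Psi(S,z^+)$. Strong convexity of $\varphi$ gives
$$\Delta(y)\le(1-a)\Delta(w)-\frac\mu2a(1-a)\|w\|^2 .$$
Next, $v-y=a(aw+z)/(1+a)$ and $\lambda a^2=\mu(1-a^2)$. By convexity of the squared norm,
$$\frac\lambda2\|v-y\|^2\le\frac\mu2(1-a)\big(a\|w\|^2+\|z\|^2\big).$$
Adding the last two bounds gives $\Psi(S,z^+)\le(1-a)\Psi(w,z)$.

**Tuning (B).** Here $a=1$, so $z=w=v$ in every iteration, and $z^+=S$. Strong convexity gives $\Phi_v(S)+\frac\mu2\|S\|^2\le\Phi_v(0)\le\varphi(0)$. By Lemma 4,
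$$\Psi(S,S)\le\frac{V(S,w)}{12\ell}.$$
Each $\varphi_m$ is convex and $\ell$-smooth, and $\nabla\varphi(0)=0$. Hence $\frac1M\sum_m\|\nabla\varphi_m(y)-\nabla\varphi_m(0)\|^2\le2\ell\Delta(y)$ for all $y$. It follows that
$$V(S,w)\le\frac1M\sum_m\|\nabla\varphi_m(S)-\nabla\varphi_m(w)\|^2\le4\ell\big(\Delta(S)+\Delta(w)\big).$$
Thus $3\Psi(S,S)\le\Psi(S,S)+\Psi(w,w)$, which is the claim. $\blacksquare$

### A.6 Proof of Lemma 6

Let $\beta_m(w)$ minimize $f_m(w,\cdot)$. This map is $\kappa$-Lipschitz, because
$$\mu\|\beta_m(w)-\beta_m(w')\|\le\|\nabla_\beta f_m(w,\beta_m(w'))\|\le L\|w-w'\|.$$
Hence $\|\beta^t-\beta(v)\|\le\kappa D$, and Step 2 gives $\|\beta^{t+1}-\beta(v)\|\le\eta\kappa D$. The first claim follows from the triangle inequality.

Since $\nabla\varphi_m(v)=\nabla_wf_m(v,\beta_m(v))$, the difference $G-G^\circ$ is linear with gradient of norm at most $L\eta\kappa D$. Both functions are $\mu$-strongly convex, so their minimizers are within $\eta\kappa^2D$ of each other.

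At the starting point of Step 4, the $m$-th block of $\nabla G$ is $(\bar g,\nabla_\beta f_m(v,\beta_m^{t+1}))$. Its norm therefore equals
$$\|\nabla F(v,\beta^{t+1})\|\le L\|(v,\beta^{t+1})-x^*\|\le3L\kappa D,$$
where gradients are taken in the inner products of Section 1.2. So the starting point is within $3\kappa^2D$ of the minimizer of $G$, and the output is within $3\eta\kappa^2D$ of it.

The output is thus within $4\eta\kappa^2D$ of the minimizer of $G^\circ$. Taking the mean of the $u$-blocks does not increase distances, which proves the second claim. $\blacksquare$

### A.7 Proof of Lemma 7

Step 2 takes $\mathcal O(\sqrt\kappa\log(\kappa/\eta))$ gradient steps and no communication (Nesterov, 2018). For Step 4 we use the following result.

**Proposition 1** (Kovalev et al., 2022, Theorems 1–3). *Let $q$ be convex and $L_q$-smooth, let $p$ be $L_p$-smooth, and let $p+q$ be $\mu$-strongly convex, with $\mu\le L_p\le L_q$. For $\eta'\in(0,1)$, a deterministic first-order method with predetermined coefficients multiplies the distance to the minimizer by at most $\eta'$. It uses*
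$$\mathcal O\Big(\sqrt{L_p/\mu}\,\log\frac{2L_q}{\mu\eta'}\Big)\text{ evaluations of }\nabla p\qquad\text{and}\qquad\mathcal O\Big(\sqrt{L_q/\mu}\,\log\frac{2L_q}{\mu\eta'}\Big)\text{ evaluations of }\nabla q.$$

Substitute $u=a\tilde u$ in (6). Let $p$ be the term containing $\rho$, and let $q=G-p$. We have $(\mu+\lambda)a^2=\mu$ and $(L+\lambda)a^2\le L$. Hence $q$ is $\mu$-strongly convex and $L$-smooth in $(\tilde u,\gamma)$. The function $p$ is convex and $\rho a^2$-smooth.

The substitution distorts distances by at most $1/a\le\sqrt{2\kappa}$. It therefore suffices to apply Proposition 1 with
$$L_p=\max\{\mu,\rho a^2\},\qquad L_q=6L,\qquad\eta'=a\eta .$$
All logarithms are then $\mathcal O(\log\kappa)$.

Each client stores and updates its own block of the iterates. An evaluation of $\nabla q$ takes two local queries, and an evaluation of $\nabla p$ takes one averaging round. Computing $\bar g$ and $w^{t+1}$ takes two further rounds. $\blacksquare$
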